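\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KS}{\mathsf{KS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The sample complexity of tilting in a typical direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many samples from an unknown distribution $P$ on $\R^d$ are needed to generate from its exponential tilt $P_\theta$. Reweighting the samples costs $\exp(\KL(P_\theta\|P))$. We show that for strongly log-concave $P$ and most directions $\theta$, this is far from the fundamental limit. If $\theta$ has a Gaussian law of moderate covariance and $\bar P$ is the average of the tilts, then about $\exp(\KL(\bar P\|P))$ samples suffice to learn almost all the tilts at once. For every well-conditioned $P$, no procedure improves on this exponent. For tilts of length $r=o(\sqrt d)$, the minimax sample size is $\exp((1+o(1))r^4/4d)$ up to a quasi-polynomial factor, while every weighted empirical approximation needs $\exp((1-o(1))r^2/2)$. Accuracy is measured in total variation after a fixed amount of Gaussian smoothing. For well-conditioned $P$ and $r$ slightly above $d^{3/8}$, the smoothing can be removed.
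\end{abstract}

\maketitle

\section{INTRODUCTION}

An exponential tilt moves a distribution towards prescribed outcomes at the least cost in relative entropy. This is how views are imposed on a market model \cite{Meu} and how extreme weather is made frequent in a simulation \cite{RWB}. For a law $P$ on $\R^d$ and $\theta\in\R^d$, the tilt is
\begin{equation}\label{tilt}
P_\theta(dx)=e^{\theta\cdot x-\Lambda_P(\theta)}P(dx),\qquad \Lambda_P(\theta)=\log\E_P\,e^{\theta\cdot X}.
\end{equation}

Iyer et al.\ \cite{Iyer} asked how many independent samples $X_1,\dots,X_n$ of an unknown $P$ are needed to generate from $P_\theta$, and how this number grows with the tilt. They studied the estimator that gives $X_i$ a weight proportional to $e^{\theta\cdot X_i}$. In fixed dimension, they found a polynomial cost for bounded laws with regularly varying tails and a super-polynomial cost for unbounded ones. For fixed $\theta$ and $n\to\infty$, Mandal et al.\ \cite{Man} showed that this estimator is asymptotically minimax on a class of bounded laws.

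The general rule for reweighting is due to Chatterjee and Diaconis \cite{CD}. When the log-weights concentrate, about $\exp(\KL(P_\theta\|P))$ samples are necessary and sufficient. For a standard Gaussian this is $e^{|\theta|^2/2}$, the square root of the second-moment quantity $M_\theta$ used in \cite{Iyer}. Block and Polyanskiy \cite{BP} and Block and Shetty \cite{BS} give matching upper and lower bounds for approximate sampling and for estimating the normalizing constant, in terms of the tail of the weights. In all these results, one must wait until the data reach the region where the target lives.

We show that in high dimensions, for most tilts, one need not wait. We draw $\theta$ from a Gaussian law $\Pi$ and ask for accuracy on average over $\theta$. The main example is $\Pi=N(0,r^2I/d)$, a uniformly random direction with length close to $r$. A fixed tilt is the degenerate case. The unknown $P$ ranges over all strongly log-concave laws, a nonparametric class with both bounded and unbounded members.

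Our answer involves the \emph{averaged tilt} and its relative entropy,
\begin{equation}\label{D}
\bar P=\int P_\theta\,\Pi(d\theta),\qquad D(P)=\KL(\bar P\|P).
\end{equation}
If $X_\theta$ has conditional law $P_\theta$, the chain rule gives
\begin{equation}\label{golden}
\int\KL(P_\theta\|P)\,\Pi(d\theta)=I(\theta;X_\theta)+D(P),
\end{equation}
where $I(\cdot\,;\cdot)$ is mutual information. Reweighting pays for both terms. The best procedure pays only for the second, which in the main example is a vanishing fraction of the total when $r=o(\sqrt d)$. We prove the following.

\begin{enumerate}[label=(\alph*)]
\item A single estimator learns almost all tilts of every strongly log-concave $P$, and their normalizing constants, once $\log n$ exceeds $D(P)$ by explicit error terms (Theorem~\ref{upper}).
\item The exponent $D(P)$ is optimal at every well-conditioned $P$, among all procedures. This holds even for producing one sample that is accurate in the Kolmogorov--Smirnov distance (Theorem~\ref{lower}).
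\item Statement (a) allows a small Gaussian smoothing of the target. For well-conditioned $P$, this can be removed at roughly the cost of learning an untilted density (Theorem~\ref{unsmoothed}).
\item In the main example, the minimax exponent is $r^4/4d$, against $r^2/2$ for reweighting (Theorem~\ref{minimax}).
\end{enumerate}

The untilted case $\theta=0$ is not new. Baliga \cite{Bal} showed that well-conditioned densities take $d^{\Theta(\sqrt d)}$ samples to learn in total variation, and that their scores at a fixed noise level take quasi-polynomially many. Gatmiry, Kelner and Lee \cite{GKL} had earlier used higher derivative bounds and low-degree approximation to learn Gaussian mixtures, and our covering bound is in the same spirit. Such guarantees do not control a tilt that lives on a set of exponentially small probability. Sharing work among many targets is also the idea of amortized Monte Carlo \cite{GWR}, where the densities can be evaluated.

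We borrow several tools. These are minimum distance estimation \cite{Yat}, truncation of importance weights \cite{Ion}, stochastic localization \cite{Eld,EM}, the adjusted polynomials of Li and Liu \cite{LL}, and a variance inequality from \cite{CFM}.

Section~\ref{sec:avg} describes the averaged tilt. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, Section~\ref{sec:uns} removes the smoothing, and Section~\ref{sec:minimax} states the minimax exponent. Appendix~\ref{app:aux} collects auxiliary material, and the later appendices prove the results in order.

\textbf{Notation}: $C$ denotes an absolute constant whose value may change. We write $\gamma_\sigma=N(0,\sigma^2I)$, with $\gamma_0=\delta_0$, and $g_\sigma$ for its density. Total variation $\TV$ takes values in $[0,1]$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm under a standard Gaussian. A law is \emph{$\alpha$-strongly log-concave} if it has a density $e^{-V}$, where $V:\R^d\to(-\infty,\infty]$ and $V-\alpha|x|^2/2$ is convex.

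\section{THE AVERAGED TILT}\label{sec:avg}

In this section, we fix the model and compare $D(P)$ with the cost of reweighting.

\begin{assumption}
$P$ belongs to the class $\cP$ of $1$-strongly log-concave laws on $\R^d$.
\end{assumption}

For example, $\cP$ contains a standard Gaussian truncated to any convex body. For $\kappa\ge1$, the \emph{well-conditioned} subclass $\cP_\kappa$ consists of the densities $e^{-V}$ with $V\in C^2(\R^d)$ and $I\preceq\nabla^2V\preceq\kappa I$.

\begin{assumption}
$\Pi=N(\theta_0,S)$ is known, and $0\preceq S\preceq I/4$.
\end{assumption}

We measure the size of $\Pi$ by
\[
K=|\theta_0|^2+\tr S^2 .
\]
A \emph{procedure} maps $n$ independent samples from $P$, possibly with extra randomness, to a family of laws $(\hat\nu_\theta)_{\theta\in\R^d}$. Its risk at smoothing level $\sigma\in[0,1]$ is
\[
\cR_\sigma(\hat\nu,P)=\E\int\TV(\hat\nu_\theta,\,P_\theta*\gamma_\sigma)\,\Pi(d\theta).
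\]

The density of $\bar P$ with respect to $P$ is
\[
w_P(x)=\int e^{\theta\cdot x-\Lambda_P(\theta)}\,\Pi(d\theta).
\]

\begin{lemma}\label{avg}
Let $P\in\cP$, $\varphi=\log w_P$ and $D=D(P)=\E_{\bar P}\varphi$.
\begin{enumerate}[label=(\alph*)]
\item $\varphi$ is smooth, $\frac45S\preceq\nabla^2\varphi\preceq S$, and $\E_{\bar P}|\nabla\varphi|^2\le\frac43K$.
\item $\Var_{\bar P}\varphi\le2K$, and $\E_{\bar P}e^{t(\varphi-D)}\le e^{4Kt^2}$ for $|t|\le1$. Hence, for $\ell>0$,
\[
\bar P\big(\varphi>D+4\sqrt{K\ell}+2\ell\big)\le e^{-\ell}.
\]
\item $D\le4K$. If $P\in\cP_\kappa$, then $D\ge K/(48\kappa^2)$.
\item If $\Pi=N(0,sI)$, then $D\le(1+Cs)s^2d/4$.
\end{enumerate}
\end{lemma}

So for well-conditioned $P$, the exponent $D(P)$ has order $|\theta_0|^2+\tr S^2$. The left side of \eqref{golden} has order $|\theta_0|^2+\tr S$, because $|\theta|^2/2\kappa\le\KL(P_\theta\|P)\le|\theta|^2/2$. No choice of weights avoids this larger cost. The following is the argument of \cite{CD} in our setting.

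\begin{proposition}\label{weights}
Let $P\in\cP$, $\theta\ne0$, $\eps\in(0,1)$ and $\sigma\in[0,1]$. Suppose that
\[
n\le\eps\exp\big(\KL(P_\theta\|P)-2|\theta|\sqrt{3/\eps}\big).
\]
Then with probability at least $1-\eps$, every probability measure $\nu$ on $\{X_1,\dots,X_n\}$ satisfies $\TV(\nu*\gamma_\sigma,P_\theta*\gamma_\sigma)\ge1-\eps$.
\end{proposition}

As an illustration, take $P=N(0,I)$ and $\Pi=N(0,sI)$. Then $P_\theta=N(\theta,I)$ and $\bar P=N(0,(1+s)I)$, so
\begin{equation}\label{gauss}
D(P)=\tfrac d2\big(s-\log(1+s)\big)=(1+O(s))\,s^2d/4,
\end{equation}
while the left side of \eqref{golden} is $sd/2$. A draw from $P_\theta$ is unusual under $P$ in two ways: it is aligned with $\theta$, and its norm is slightly too large. The exponent $D(P)$ accounts only for the norm. After about $e^{D(P)}$ samples, the data contain points that are typical of \emph{some} tilts, although almost certainly not of the one that will be requested. The next section shows that this is enough.

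\section{TILTING ABOVE THE THRESHOLD}\label{sec:upper}

In this section, we state the main upper bound and describe the estimator. For $\sigma\in(0,1]$ and $\eps\in(0,\frac12]$, put
\begin{equation}\label{L}
L=\log\frac{2d(1+|\theta_0|)}{\sigma\eps}.
\end{equation}

\begin{theorem}\label{upper}
There is an estimator $\hat P$ with values in $\cP$, depending only on the data and on $\Pi,\sigma,\eps$, with the following property. If $P\in\cP$ and
\begin{equation}\label{nlarge}
\log n\ge D(P)+C\sqrt{KL}+C\sigma^{-10}L^3,
\end{equation}
then with probability at least $1-\eps$,
\[
\int\TV(\hat P_\theta*\gamma_\sigma,\,P_\theta*\gamma_\sigma)\,\Pi(d\theta)\le\eps
\quad\text{and}\quad
\int\big|e^{\Lambda_P-\Lambda_{\hat P}}-1\big|\,d\Pi\le\eps .
\]
\end{theorem}

The estimator does not need to know $D(P)$. For $P\in\cP_\kappa$, smoothing changes each one-dimensional projection of $P_\theta$ by at most $\sigma\sqrt\kappa$ in total variation (see Appendix~\ref{app:aux}). The theorem therefore also controls the Kolmogorov--Smirnov distance to $P_\theta$ itself, uniformly over all half-spaces.

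The proof has two parts. The first shows that the family of tilts has few degrees of freedom. For $Q\in\cP$, let $J_Q$ be the law of $(\theta,Y)$, where $\theta\sim\Pi$ and $Y\sim Q_\theta*\gamma_\sigma$ given $\theta$. Let $\cP(R)$ be the set of laws in $\cP$ whose mean has norm at most $R$.

\begin{proposition}\label{net}
For $R\ge1$ and $\delta\in(0,\frac12]$, there is a finite set $\cN\subset\cP(R)$ with
\[
\log|\cN|\le\exp\Big(C\sigma^{-10}\log^3\frac{2dR(1+|\theta_0|)}{\sigma\delta}\Big)
\]
such that for every $P\in\cP(R)$, some $Q\in\cN$ satisfies
\[
\TV(J_P,J_Q)\le\delta,\qquad\int|\Lambda_P-\Lambda_Q|\,d\Pi\le\delta,\qquad\int\big|e^{\Lambda_P-\Lambda_Q}-1\big|\,d\Pi\le\delta .
\]
\end{proposition}

The second part chooses among these candidates. We have no samples from $J_P$, and the weights that would produce them involve the unknown $\Lambda_P$. We let each candidate supply its own normalizing constants.

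With respect to $\Pi(d\theta)\,dy$, the law $J_Q$ has density $p_Q=e^{-\Lambda_Q}z_Q$, where
\[
z_Q(\theta,y)=\int e^{\theta\cdot x}g_\sigma(y-x)\,Q(dx)
\]
is linear in $Q$. For $Q,Q'\in\cN$, define
\begin{align*}
A_{Q,Q'}&=\{(\theta,y):z_Q>z_{Q'},\ \Lambda_Q\ge\Lambda_{Q'}-1\},\\
h_{Q,Q'}(x)&=\min\Big\{\tau,\ \int_{A_{Q,Q'}}e^{\theta\cdot x-\Lambda_Q(\theta)}g_\sigma(y-x)\,\Pi(d\theta)\,dy\Big\},
\end{align*}
where $\tau=n\delta^2/(11\log(4|\cN|/\delta))$. Call $Q$ \emph{admissible} if
\begin{equation}\label{adm}
J_Q(A_{Q,Q'})\le\frac1n\sum_{i=1}^nh_{Q,Q'}(X_i)+4\delta\qquad\text{for all }Q'\in\cN .
\end{equation}
After a preliminary centering of the data, \emph{$\hat P$ is an admissible candidate with the largest value of $\int\Lambda_Q\,d\Pi$.} If there is none, it is arbitrary.

The weights in $h_{Q,Q'}$ are averaged over $\theta$ before they are truncated. For an accurate candidate, truncation is therefore harmless once $\log\tau$ is somewhat above $D(P)$, and the candidate is admissible. Truncation can only lower the right side of \eqref{adm}, so no admissible candidate overestimates $\Lambda_P$ by much. Taking the largest one rules out underestimation. The details are in Appendix~\ref{app:upper}.

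\section{TILTING BELOW THE THRESHOLD}\label{sec:lower}

In this section, we show that the exponent $D(P)$ cannot be lowered. The key fact is that $\log w_P$ is convex. We can therefore delete the region where $\bar P$ lives without leaving $\cP$.

\begin{proposition}\label{cut}
Let $P\in\cP$ with $D(P)\ge20\sqrt K+1$. There is $P'\in\cP$ with $\TV(P,P')\le\exp(-D(P)+20\sqrt K)$ such that, on a set of $\Pi$-measure at least $19/20$,
\[
\TV(P_\theta,P'_\theta)\ge\tfrac9{10}\qquad\text{and}\qquad\Lambda_P(\theta)-\Lambda_{P'}(\theta)\ge\log5 .
\]
\end{proposition}

Since $P$ and $P'$ cannot be told apart from $o(1/\TV(P,P'))$ samples, this matches Theorem~\ref{upper} for the normalizing constants. For generation, we need a difference that survives smoothing. We obtain one by shifting the mean of a single coordinate.

\begin{theorem}\label{lower}
Let $P\in\cP_\kappa$, and let $n\ge1$ satisfy
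\[
\log n<D(P)-C\kappa K^{2/3}.
\]
There are $P^+,P^-\in\cP$ with $\TV(P^\pm,P)\le1/(200n)$ and $D(P^\pm)\le D(P)+C\kappa K^{2/3}$ such that, for every procedure using $n$ samples and every $\sigma\in[0,1]$,
\[
\max_\pm\cR_\sigma(\hat\nu,P^\pm)\ge\tfrac25 .
\]
This remains true if $\hat\nu_\theta$ is replaced by its average over the data, and $\TV$ is replaced in the risk by the Kolmogorov--Smirnov distance between first coordinates.
\end{theorem}

The last sentence covers a procedure that is only asked to output one point. The bound on $D(P^\pm)$ shows that the alternatives are essentially no harder than $P$, so Theorem~\ref{upper} handles all three laws just above the threshold. By Lemma~\ref{avg}(c), if $\kappa$ and $\sigma$ are fixed and $K/L^3\to\infty$, the two theorems meet at
\[
\log n=(1+o(1))\,\KL(\bar P\|P).
\]
When $S=0$ this is the exponent of \cite{CD}. In particular, the gain over reweighting cannot hold for every direction.

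\section{TILTING WITHOUT SMOOTHING}\label{sec:uns}

In this section, we take $\sigma=0$. Once the normalizing constants have been estimated, rejection sampling gives data from a law close to $\bar P$, and this law determines the tilts. Tilting thus reduces to ordinary density estimation.

\begin{theorem}\label{unsmoothed}
Let $\kappa\ge1$ and $\eps\in(0,\frac1{20}]$. Suppose that some estimator learns every $C^2$ density $e^{-W}$ with $\frac34I\preceq\nabla^2W\preceq\kappa I$ to expected total variation error $\eps$ from $m$ samples. Let $L$ be given by \eqref{L} with $\sigma=1$, and put $\ell=L+\log m$. Then there is a procedure with $\cR_0(\hat\nu,P)\le8\eps$ for every $P\in\cP_\kappa$ such that
\[
\log n\ge D(P)+C\big(\sqrt{K\ell}+\ell+L^3\big).
\]
\end{theorem}

We apply this with \cite[Theorem 1]{Bal}. For fixed $k\ge2$ and $\eps$, that theorem gives $\log m=O(\sqrt d\log d)$ for the positive $C^2$ densities $p$ with $\|\nabla^2\log p\|\le k$ and $\Cov(X\mid X+\sqrt tG=y)\preceq kI$ for all $t>0$ and $y$. Here $X\sim p$, and $G$ is an independent standard Gaussian. The densities in Theorem~\ref{unsmoothed} meet these conditions with $k=\max(\kappa,2)$, since their posteriors are $\frac34$-strongly log-concave. The lower bound in the same theorem shows that, for $\kappa\ge4$, a term of order $\sqrt d\log d$ is unavoidable even at $\theta=0$. This is the reason for the smoothing in Theorem~\ref{upper}.

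\section{THE MINIMAX EXPONENT}\label{sec:minimax}

In this section, let $\Pi=N(0,r^2I/d)$, so that $K=r^4/d$. For a class $\mathcal C$ of laws, let $n^*_\sigma(\mathcal C)$ be the least $n\ge1$ for which some procedure has $\cR_\sigma(\hat\nu,P)\le\frac14$ for all $P\in\mathcal C$.

\begin{theorem}\label{minimax}
Let $d\to\infty$ and $r=o(\sqrt d)$.
\begin{enumerate}[label=(\alph*)]
\item For fixed $\sigma\in(0,1]$,
\[
\log n^*_\sigma(\cP)=(1+o(1))\frac{r^4}{4d}+O(\log^3d).
\]
\item For fixed $\kappa\ge2$,
\[
\log n^*_0(\cP_\kappa)=(1+o(1))\frac{r^4}{4d}+O(\sqrt d\log d).
\]
\item Suppose that $r\to\infty$ and $\sigma\in[0,1]$. If each $\hat\nu_\theta$ is a probability measure on the sample convolved with $\gamma_\sigma$, then $\cR_\sigma(\hat\nu,N(0,I))\le\frac14$ requires $\log n\ge(1-o(1))r^2/2$.
\end{enumerate}
\end{theorem}

For example, at $r=d^{1/4}$ reweighting needs about $\exp(\sqrt d/2)$ samples, while quasi-polynomially many suffice at any fixed smoothing level. At $r=d^{2/5}$ the exponent falls from $d^{4/5}/2$ to $d^{3/5}/4$, and on $\cP_\kappa$ this holds without smoothing.

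\section{CONCLUSION}

For strongly log-concave laws, the cost of a typical tilt is set by the relative entropy of the averaged tilt. The mutual information term in \eqref{golden}, which dominates the cost of reweighting in high dimensions, does not appear in the fundamental limit.

Our results concern sample size only. The estimator searches a very large net, and we do not know whether the same exponent can be reached in time polynomial in $n$. We also leave open the extension to all log-concave laws and to larger covariances $S$.

\begin{thebibliography}{99}

\bibitem{Bal} K. Baliga, \emph{Learning a distribution can be exponentially easier than learning its score}, arXiv:2612.27425, 2026.

\bibitem{BP} A. Block and Y. Polyanskiy, \emph{The sample complexity of approximate rejection sampling with applications to smoothed online learning}, COLT, 2023.

\bibitem{BS} A. Block and A. Shetty, \emph{Partition function estimation under bounded $f$-divergence}, arXiv:2602.23535, 2026.

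\bibitem{BCG} S. Bobkov, G. Chistyakov and F. G\"otze, \emph{Second-order concentration on the sphere}, Commun. Contemp. Math. 19 (2017).

\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.

\bibitem{CD} S. Chatterjee and P. Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. 28 (2018), 1099--1135.

\bibitem{CFM} D. Cordero-Erausquelin, M. Fradelizi and B. Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal. 214 (2004), 410--427.

\bibitem{EM} A. El Alaoui and A. Montanari, \emph{An information-theoretic view of stochastic localization}, IEEE Trans. Inform. Theory 68 (2022).

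\bibitem{Eld} R. Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013), 532--569.

\bibitem{GKL} K. Gatmiry, J. Kelner and H. Lee, \emph{Learning mixtures of Gaussians using diffusion models}, COLT, 2025.

\bibitem{GWR} A. Goli\'nski, F. Wood and T. Rainforth, \emph{Amortized Monte Carlo integration}, arXiv:1907.08082, 2019.

\bibitem{Ion} E. L. Ionides, \emph{Truncated importance sampling}, J. Comput. Graph. Statist. 17 (2008), 295--311.

\bibitem{Iyer} S. R. Iyer, H. Mandal, D. Gupta, R. Gupta, A. Bandyopadhyay, A. Bassamboo, V. Gupta and S. Juneja, \emph{Fundamental limits for weighted empirical approximations of tilted distributions}, arXiv:2512.23979, 2025.

\bibitem{LL} J. Li and A. Liu, \emph{Clustering mixtures with almost optimal separation in polynomial time}, arXiv:2112.00706, 2021.

\bibitem{Man} H. Mandal, D. Gupta, R. Gupta, S. R. Iyer, A. Bandyopadhyay, A. Bassamboo, V. Gupta and S. Juneja, \emph{Generating DDPM-based samples from tilted distributions}, arXiv:2604.03015, 2026.

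\bibitem{Meu} A. Meucci, \emph{Fully flexible views: theory and practice}, Risk 21 (2008), 97--102.

\bibitem{RWB} F. Ragone, J. Wouters and F. Bouchet, \emph{Computation of extreme heat waves in climate models using a large deviation algorithm}, Proc. Natl. Acad. Sci. USA 115 (2018), 24--29.

\bibitem{Yat} Y. G. Yatracos, \emph{Rates of convergence of minimum distance estimators and Kolmogorov's entropy}, Ann. Statist. 13 (1985), 768--774.

\end{thebibliography}

\appendix

\section{Auxiliary material}\label{app:aux}

Let $\mu$ be $\alpha$-strongly log-concave. We use three standard facts, for smooth test functions $f$ that grow at most polynomially together with their gradients.

\begin{enumerate}[label=(F\arabic*)]
\item The Poincar\'e inequality $\Var_\mu f\le\alpha^{-1}\E_\mu|\nabla f|^2$ holds \cite{BL}. Tilts of $\mu$ are again $\alpha$-strongly log-concave. Hence $0\preceq\nabla^2\Lambda_\mu\preceq I/\alpha$ and $\E_\mu e^{v\cdot(X-\E X)}\le e^{|v|^2/2\alpha}$.
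\item If $\E_\mu\nabla f=0$, then $\Var_\mu f\le(2\alpha)^{-1}\E_\mu|\nabla f|^2$ \cite{CFM}.
\item Suppose that $\mu$ has density $e^{-W}$ with $W\in C^2(\R^d)$ and $\nabla^2W\preceq\kappa I$. Integration by parts gives $\E\nabla f=\Cov(f,\nabla W)$ and $\E\,\nabla W\nabla W^T=\E\nabla^2W\preceq\kappa I$. Hence $|\E\nabla f|^2\le\kappa\Var f$, and in particular $\Cov(\mu)\succeq I/\kappa$.
\end{enumerate}

In the setting of (F3), $\E|u\cdot\nabla W|\le\sqrt\kappa$ for unit vectors $u$. So translating $\mu$ by $tu$ moves it by at most $|t|\sqrt\kappa$ in total variation. Averaging over $t\sim N(0,\sigma^2)$ proves the remark on projections after Theorem~\ref{upper}.

The next lemma is a simple form of second-order concentration; compare \cite{BCG}.

\begin{lemma}\label{second}
Let $\mu\in\cP$, and let $f$ be smooth with $\|\nabla^2f\|\le\frac14$. Let $\E_\beta$ and $\Var_\beta$ refer to the law proportional to $e^{\beta f}\mu$, and put $\mathcal I(\beta)=\E_\beta|\nabla f|^2$. For $\beta,\beta'\in[-2,2]$,
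\[
\Var_\beta f\le2\,\mathcal I(\beta),\qquad\mathcal I(\beta)\le e^{|\beta-\beta'|}\mathcal I(\beta').
\]
\end{lemma}

\begin{proof}
These laws are $\frac12$-strongly log-concave, which gives the first bound. The gradient of $|\nabla f|^2$ has norm at most $|\nabla f|/2$, so $\Var_\beta|\nabla f|^2\le\mathcal I(\beta)/2$. Therefore $|\mathcal I'(\beta)|=|\Cov_\beta(|\nabla f|^2,f)|\le\mathcal I(\beta)$.
\end{proof}

From now on, $\theta(\xi)=\theta_0+S^{1/2}\xi$ with $\xi\sim N(0,I)$.

\begin{lemma}\label{stable}
Let $P,Q\in\cP$ and $f(\xi)=(\Lambda_P-\Lambda_Q)(\theta(\xi))$. If $(\E f)^2+\E|\nabla f|^2\le\eta^2\le1$, then $\|f\|_2\le\eta$ and $\|e^f-1\|_1\le C\eta$.
\end{lemma}

\begin{proof}
The first claim is the Gaussian Poincar\'e inequality. Both $\nabla^2\Lambda_P$ and $\nabla^2\Lambda_Q$ lie between $0$ and $I$, so $\|\nabla^2f\|\le\frac14$. By Lemma~\ref{second}, the function $\beta\mapsto\log\E e^{\beta f}$ has second derivative at most $2e^2$ on $[0,2]$. Hence $\log\E e^{2f}\le2+4e^2$. Now apply Cauchy--Schwarz to $|e^f-1|\le|f|(1+e^f)$.
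\end{proof}

\section{Proofs for Section~\ref{sec:avg}}

\begin{proof}[Proof of Lemma~\ref{avg}]
(a) Draw $X\sim P_{\theta(\xi)}$. Differentiating under the integral gives
\[
\nabla\varphi(x)=\E[\theta\mid X=x],\qquad\nabla^2\varphi(x)=S^{1/2}\Cov(\xi\mid X=x)S^{1/2}.
\]
The conditional law of $\xi$ has potential $|\xi|^2/2-\theta(\xi)\cdot x+\Lambda_P(\theta(\xi))$, whose Hessian lies between $I$ and $\frac54I$. So (F1) and (F3) give the bounds on $\nabla^2\varphi$. It follows that $\tr(\nabla^2\varphi)^2\le\tr S^2$, and that $\bar P=e^\varphi P$ is $\frac34$-strongly log-concave. Since $\E_{\bar P}\nabla\varphi=\theta_0$, applying (F1) to each coordinate of $\nabla\varphi$ gives
\[
\E_{\bar P}|\nabla\varphi|^2\le|\theta_0|^2+\tfrac43\tr S^2\le\tfrac43K .
\]

(b) The variance bound follows from (a) and (F1). For the rest of the proof, use the notation of Lemma~\ref{second} with $\mu=P$ and $f=\varphi$, and put $\Psi(\beta)=\log\E_Pe^{\beta\varphi}$. Then $\Psi(0)=\Psi(1)=0$ and $\Psi'(1)=D$, and
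\begin{equation}\label{psi}
\Psi''(\beta)=\Var_\beta\varphi\le2e\,\mathcal I(1)\le8K\qquad(0\le\beta\le2).
\end{equation}
Taylor's formula at $\beta=1$ gives the exponential moment. The tail bound is Markov's inequality with $t=\min\{1,\sqrt{\ell/4K}\}$.

(c) Integration by parts gives
\begin{equation}\label{Dint}
D=\int_0^1\beta\,\Psi''(\beta)\,d\beta,
\end{equation}
so $D\le4K$. Now let $P=e^{-V}\in\cP_\kappa$ and $\beta\in[0,1]$. Put $W=V-\beta\varphi$ and $H=\nabla^2W$, so that $\frac34I\preceq H\preceq\kappa I$. Let $Y=S\nabla W$ and $h=Y\cdot\nabla W-\operatorname{div}Y$. Integration by parts gives $\E_\beta h=0$ and
\begin{align*}
\E_\beta[\varphi h]&=\E_\beta[\nabla\varphi\cdot Y]=\E_\beta\tr(S\nabla^2\varphi)\ge\tfrac45\tr S^2,\\
\E_\beta h^2&=\E_\beta\big[Y^THY+\tr\big((SH)^2\big)\big]\le2\kappa^2\tr S^2 .
\end{align*}
The second identity is Bochner's formula for the field $Y$, whose Jacobian is $SH$. It extends from smooth fields to $C^1$ Lipschitz fields by mollification. The bound on its first term uses (F3).

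By Cauchy--Schwarz, $\tr S^2\le4\kappa^2\Psi''(\beta)$. By (F3), $|\E_\beta\nabla\varphi|^2\le\kappa\Psi''(\beta)$. Hence
\[
|\theta_0|^2\le\mathcal I(1)\le e\,\mathcal I(\beta)\le e\big(|\E_\beta\nabla\varphi|^2+\tfrac43\tr S^2\big)\le20\kappa^2\Psi''(\beta).
\]
Thus $\Psi''\ge K/(24\kappa^2)$ on $[0,1]$, and \eqref{Dint} gives the lower bound.

(d) Here $K=s^2d$ and $\|\nabla^2\varphi\|\le s$. For $\beta\in[0,1]$, the law proportional to $e^{\beta\varphi}P$ is $(1-s)$-strongly log-concave. Let $c(\beta)=\E_\beta\nabla\varphi$. Then $c(1)=0$, and by (F1) and \eqref{psi},
\[
|c'(\beta)|=|\Cov_\beta(\nabla\varphi,\varphi)|\le\sqrt{2s^2\cdot8K}=4s\sqrt K .
\]
So $\Var_\beta(c(\beta)\cdot X)\le Cs^2K$. By (F2) and then (F1),
\[
\Var_\beta\big(\varphi-c(\beta)\cdot X\big)\le\frac{\E_\beta|\nabla\varphi-c(\beta)|^2}{2(1-s)}\le\frac K{2(1-s)^2}.
\]
Adding standard deviations gives $\Psi''(\beta)\le(1+Cs)K/2$. Now use \eqref{Dint}.
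\end{proof}

\begin{proof}[Proof of Proposition~\ref{weights}]
Put $q=\sqrt{3/\eps}$, $k=\KL(P_\theta\|P)$ and $f(x)=\theta\cdot x-\Lambda_P(\theta)$. Since $\E_Pe^f=1$, with probability at least $1-\eps$ every sample satisfies $f(X_i)\le k-2q|\theta|$. On this event, Chebyshev's inequality shows that $\nu*\gamma_\sigma$ gives mass at least $1-q^{-2}$ to the half-space $\{f\le k-q|\theta|\}$. Under $P_\theta*\gamma_\sigma$, the function $f$ has mean $k$ and variance at most $2|\theta|^2$. So the same half-space has mass at most $2q^{-2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

In this section, we first bound the derivatives of tilted means. We then construct the net, and finally analyse the estimator.

\subsection{Derivative bounds}

For smooth $F:\R^a\to\R^b$, regard $F^{(j)}=\nabla^jF/j!$ as a linear map from the Euclidean space $(\R^a)^{\otimes j}$ to $\R^b$. Put
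\[
[F]_j=\sup_x\|F^{(j)}(x)\|,\qquad\cM_F(\rho)=\sum_{j\ge1}[F]_j\,\rho^j .
\]
On symmetric tensors, the chain rule reads
\[
(F\circ G)^{(j)}=\sum_{k\ge1}\ \sum_{\substack{j_1+\dots+j_k=j\\ j_1,\dots,j_k\ge1}}F^{(k)}\circ\big(G^{(j_1)}\otimes\dots\otimes G^{(j_k)}\big).
\]
Operator norms multiply under tensor products, and symmetrization is a contraction. Therefore
\begin{equation}\label{compose}
\cM_{F\circ G}(\rho)\le\cM_F(\cM_G(\rho)),\qquad\cM_{F+G}\le\cM_F+\cM_G .
\end{equation}

For $P\in\cP$ and $t\ge0$, let $m_t(v)$ be the mean of the law proportional to $e^{v\cdot x-t|x|^2/2}P(dx)$. The tensors $A_j$ in the next proof are the adjusted polynomials of \cite{LL}.

\begin{lemma}\label{cumulant}
For $j\ge1$ we have $[m_t]_j\le(1+t)^{-(j+1)/2}$. Hence $\cM_{m_t}(\rho)\le2\rho/(1+t)$ for $\rho\le\frac12$.
\end{lemma}

\begin{proof}
Fix $v$, and let $\mu$ be the law just described. It satisfies the Poincar\'e inequality with constant $c=1/(1+t)$. Put $A_j(x)=\nabla_z^j\,e^{z\cdot x-\Lambda_\mu(z)}\big|_{z=0}$. Then $A_0=1$, and $\E_\mu A_j=0$ for $j\ge1$. For a symmetric $j$-tensor $T$ with slices $T_i=T(e_i,\cdot)$,
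\[
\partial_{x_i}\langle T,A_j\rangle=j\,\langle T_i,A_{j-1}\rangle .
\]
The Poincar\'e inequality and induction give $\E_\mu\langle T,A_j\rangle^2\le c^j(j!)^2|T|^2$. Since $m_t(v+z)=\E_\mu[Xe^{z\cdot X-\Lambda_\mu(z)}]$, every unit vector $u$ satisfies
\[
u\cdot\nabla^jm_t(v)[T]=\Cov_\mu\big(u\cdot X,\langle T,A_j\rangle\big)\le c^{(j+1)/2}\,j!\,|T| .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{net}}

It suffices to obtain the three estimates with $C\delta$ in place of $\delta$. Let $L_0$ be the logarithm that is cubed in the statement. Put
\[
T=\sigma^{-2},\qquad N=\lceil T^2d/\delta^2\rceil,\qquad h=T/N\le\tfrac14 .
\]

\emph{Step 1: representing $J_P$ through Gaussian variables.} Draw $\theta\sim\Pi$ and $X\sim P_\theta$. Let $u_0=\theta$ and $u_{i+1}=u_i+hX+\sqrt h\,G_{i+1}$, with independent standard Gaussian vectors $G_i$. Then $(\theta,(u_N-\theta)/T)$ has law $J_P$. By Bayes' formula, the law of $X$ given $u_0,\dots,u_i$ is proportional to $e^{u_i\cdot x-ih|x|^2/2}P(dx)$.

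We compare this with the chain
\[
v_0=\theta(\xi_0),\qquad v_{i+1}=v_i+h\,m_{ih}(v_i)+\sqrt h\,\xi_{i+1},
\]
where the $\xi_i$ are independent standard Gaussian vectors. Given the same past, the next steps of the two chains are the same affine function of $\sqrt hZ+G$ and of $G$. Here $Z$ is a centered draw from the conditional law of $X$, and $G$ is an independent standard Gaussian. If $Z'$ is an independent copy of $Z$, then one plus the $\chi^2$-divergence between these steps equals
\[
\E e^{hZ\cdot Z'}\le\E e^{h^2|Z'|^2/2}=\E e^{hG\cdot Z'}\le\E e^{h^2|G|^2/2}=(1-h^2)^{-d/2},
\]
where we used (F1) twice. So each step contributes at most $dh^2$ to the relative entropy. The total is at most $Ndh^2\le\delta^2$, and by Pinsker's inequality the chains are within $\delta$ in total variation.

Let $F_P=v_N-\sqrt h\,\xi_N$, which is a function of $\xi_0,\dots,\xi_{N-1}$. Given these variables, $v_N$ has law $N(F_P,hI)$. Consequently,
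\begin{equation}\label{JF}
\TV(J_P,J_Q)\le2\delta+\|F_P-F_Q\|_2/\sqrt h .
\end{equation}
Define a map $\Sigma_P:\R^{Nd}\to\R^{2d+1}$ by
\[
\Sigma_P=\Big(\int\Lambda_P\,d\Pi,\ \nabla\Lambda_P(v_0),\ F_P\Big),
\]
and put $\eta=\delta\sqrt h$. If $\|\Sigma_P-\Sigma_Q\|_2\le\eta$, then \eqref{JF} and Lemma~\ref{stable} give all three estimates. It remains to bound the size of an $\eta$-separated set of maps $\Sigma_P$ with $P\in\cP(R)$, since a maximal one provides $\cN$.

\emph{Step 2: derivatives and size of $\Sigma_P$.} We have
\begin{equation}\label{unroll}
v_i=\theta_0+\Big(S^{1/2}\xi_0+\sqrt h\sum_{l=1}^i\xi_l\Big)+h\sum_{l<i}m_{lh}(v_l).
\end{equation}
The linear map in parentheses has norm at most $\sqrt{1+T}$. Put $\rho=\frac16(1+T)^{-5/2}$ and $\omega_i=\cM_{v_i}(\rho)$. If $\omega_l\le\frac12$ for all $l<i$, then \eqref{compose} and Lemma~\ref{cumulant} give
\[
\omega_i\le\rho\sqrt{1+T}+\sum_{l<i}\frac{2h}{1+lh}\,\omega_l .
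\]
Now $\sum_{l<N}h/(1+lh)\le h+\log(1+T)$. By induction and the discrete Gr\"onwall inequality,
\[
\omega_i\le e\rho(1+T)^{5/2}<\tfrac12\qquad(0\le i\le N).
\]
The same bound holds for $F_P$. Since $\nabla\Lambda_P=m_0$, we obtain $\cM_{\Sigma_P}(\rho)\le2$, and so
\begin{equation}\label{Sigma}
[\Sigma_P]_j\le2\rho^{-j}\qquad(j\ge1).
\end{equation}

Reweighting by $e^{-t|x|^2/2}$ decreases the second moment, so $|m_t(0)|^2\le R^2+d$. Hence $|m_t(v)|\le\sqrt{R^2+d}+|v|/(1+t)$. Also $|\Lambda_P(\theta)|\le R|\theta|+|\theta|^2/2$. Applying Gr\"onwall's inequality to the $L^2$ norms in \eqref{unroll} now gives $\|\Sigma_P\|_2\le e^{CL_0}$.

\emph{Step 3: Hermite truncation.} Let $\Sigma_{P,l}$ be the degree-$l$ part of the Hermite expansion of $\Sigma_P$, and put $b=2d+1$. The Hilbert--Schmidt norm of a linear map into $\R^b$ is at most $\sqrt b$ times its operator norm. So \eqref{Sigma} gives
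\[
\sum_{l\ge j}l(l-1)\cdots(l-j+1)\|\Sigma_{P,l}\|_2^2=\E\|\nabla^j\Sigma_P\|_{\mathrm{HS}}^2\le4b\,(j!)^2\rho^{-2j}.
\]
For $k=\lceil6j^2/\rho^2\rceil$, it follows that
\[
\sum_{l>k}\|\Sigma_{P,l}\|_2^2\le4b\Big(\frac{2j^2}{\rho^2k}\Big)^j\le4b\,3^{-j}.
\]
This is at most $\eta^2/16$ for some $j\le CL_0$, and then $k\le C\sigma^{-10}L_0^2$.

Projection onto degrees at most $k$ therefore sends an $\eta$-separated set to an $\eta/2$-separated set. The image lies in a ball of radius $e^{CL_0}$, in a Euclidean space of dimension at most $b(Nd+1)^k$. Comparing volumes gives
\[
\log|\cN|\le CL_0\,b(Nd+1)^k\le\exp(C\sigma^{-10}L_0^3).\qed
\]

\subsection{Proof of Theorem~\ref{upper}}

Set aside one sample and subtract it from the others. Since $\tr\Cov(P)\le d$, with probability at least $1-\eps/4$ the translated law lies in $\cP(R)$, where $R=2\sqrt{d/\eps}$. A common translation of $P$ and $\hat P$ changes neither $D(P)$ nor the two losses. We may thus assume that $P\in\cP(R)$, and we again write $n$ for the number of samples.

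Put $B=e^L\ge4$ and $\delta=B^{-C_0}$, where $C_0$ is an absolute constant chosen at the end. Use the estimator of Section~\ref{sec:upper} with these $R$ and $\delta$. By Proposition~\ref{net} and Lemma~\ref{avg}(b), if the constant in \eqref{nlarge} is large enough in terms of $C_0$, then
\begin{equation}\label{tau}
\bar P(w_P>\tau)\le\delta .
\end{equation}
Let $Q^\circ\in\cN$ be the approximation of $P$ from Proposition~\ref{net}, and write $\Lambda^\circ,p^\circ,z^\circ,J^\circ$ for the corresponding objects. Unmarked integrals are with respect to $\Pi(d\theta)\,dy$.

\emph{Step 1: concentration.} Let $h$ be one of the functions $h_{Q^\circ,Q}$ or $h_{Q,Q^\circ}$, with $Q\in\cN$. By the constraint on $\Lambda$ in the definition of the sets $A_{Q,Q'}$,
\[
\E_Ph\le e\int e^{\Lambda_P-\Lambda^\circ}d\Pi\le e(1+\delta)\le5 .
\]
Since $0\le h\le\tau$, its variance is at most $5\tau$. By Bernstein's inequality, its empirical mean differs from $\E_Ph$ by more than $\delta$ with probability at most $2e^{-n\delta^2/11\tau}=\delta/(2|\cN|)$. So with probability at least $1-\delta$, all these empirical means are accurate to within $\delta$. We work on this event.

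\emph{Step 2: $Q^\circ$ is admissible.} Fix $Q\in\cN$, and put $A=A_{Q^\circ,Q}$ and
\[
H(x)=\int_Ae^{\theta\cdot x-\Lambda_P(\theta)}g_\sigma(y-x).
\]
Then $H\le w_P$ and $\E_PH=J_P(A)$. By \eqref{tau}, $\E_P\min\{\tau,H\}\ge J_P(A)-\delta$. Replacing $\Lambda_P$ by $\Lambda^\circ$ changes $H$ in $L^1(P)$ by at most $\int|e^{\Lambda_P-\Lambda^\circ}-1|\,d\Pi\le\delta$. Hence
\[
\E_Ph_{Q^\circ,Q}\ge J_P(A)-2\delta\ge J^\circ(A)-3\delta,
\]
and \eqref{adm} holds for $Q^\circ$.

\emph{Step 3: admissible candidates do not overestimate.} Let $Q$ be admissible, and put $A=A_{Q,Q^\circ}$ and $U=\Lambda_Q-\Lambda^\circ$. By \eqref{adm} and Step 1, after dropping the truncation,
\[
\int_Ap_Q\le\int_Ae^{-\Lambda_Q}z_P+5\delta .
\]
On $A$ we have $e^{-\Lambda_Q}\le e^{1-\Lambda^\circ}$. Moreover,
\[
\int e^{-\Lambda^\circ}|z_P-z^\circ|=\int\big|e^{\Lambda_P-\Lambda^\circ}p_P-p^\circ\big|\le3\delta .
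\]
So we may replace $z_P$ by $z^\circ$ at a cost of $3e\delta$. Since $e^{-\Lambda_Q}z^\circ=e^{-U}p^\circ$ and $A=\{p_Q>e^{-U}p^\circ,\ U\ge-1\}$, we conclude that
\begin{equation}\label{dom}
\int_{\{U\ge-1\}}\big(p_Q-e^{-U}p^\circ\big)_+\le14\delta .
\end{equation}
Integrating first over $y$ gives
\begin{equation}\label{over}
\int\big(1-e^{-U_+}\big)\,d\Pi\le14\delta .
\end{equation}

For every law in $\cP(R)$, we have $|\nabla\Lambda(\theta)|\le R+|\theta|$ and $|\Lambda(\theta)|\le R|\theta|+|\theta|^2/2$. So each moment of these quantities used below is at most $B^C$, with $C$ independent of $C_0$. For $x\ge0$ we have $x\le(1+x)(1-e^{-x})$. Cauchy--Schwarz and \eqref{over} therefore give $\int U_+\,d\Pi\le B^C\sqrt\delta$.

\emph{Step 4: the largest admissible candidate is accurate.} Take $Q=\hat P$. Since $Q^\circ$ is admissible, $\int U\,d\Pi\ge0$. Hence
\[
\int|U|\,d\Pi\le2\int U_+\,d\Pi\le B^C\sqrt\delta .
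\]
By \eqref{dom},
\[
\TV(J_Q,J^\circ)\le\Pi(U<-1)+14\delta+\int_{\{-1\le U\le0\}}(e^{-U}-1)\,d\Pi\le B^C\sqrt\delta .
\]
The first loss in the theorem equals $\TV(J_{\hat P},J_P)$, so it is at most $B^C\sqrt\delta$.

For the second loss, put $f(\xi)=(\Lambda_P-\Lambda_{\hat P})(\theta(\xi))$, so that $\|f\|_1\le B^C\sqrt\delta$. Gaussian integration by parts and Cauchy--Schwarz give
\[
\E|\nabla f|^2=\E\big[f\,(\xi\cdot\nabla f-\tr\nabla^2f)\big]\le B^C\|f\|_1^{1/2}\le B^C\delta^{1/4}.
\]
For large $C_0$, Lemma~\ref{stable} applies and yields $\|e^f-1\|_1\le B^C\delta^{1/8}$. We fix $C_0$ so that both losses are at most $\eps$. The failure probability is at most $\eps/4+\delta\le\eps$.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Throughout this section, $\varphi=\log w_P$ and $D=D(P)$.

\begin{proof}[Proof of Proposition~\ref{cut}]
The set $A=\{\varphi\le D-20\sqrt K\}$ is convex. Since $\E_Pe^\varphi=1$, we have $P(A^c)\le e^{-D+20\sqrt K}<\frac12$. So $P'=P(\,\cdot\mid A)$ lies in $\cP$ and is within the stated distance of $P$.

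By Lemma~\ref{avg}(b) and Chebyshev's inequality, $\int P_\theta(A)\,\Pi(d\theta)=\bar P(A)\le\frac1{200}$. Hence $P_\theta(A)\le\frac1{10}$ outside a set of $\Pi$-measure $\frac1{20}$. Finally, $\TV(P_\theta,P'_\theta)=1-P_\theta(A)$ and $\Lambda_P(\theta)-\Lambda_{P'}(\theta)=\log(P(A)/P_\theta(A))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Put
\[
\eta=\tfrac1{100},\qquad b=30\kappa,\qquad a=K^{1/3},\qquad\lambda=b/a,\qquad\Delta=40\lambda K/\eta .
\]
Thus $\Delta$ is a constant multiple of $\kappa K^{2/3}$. Since $D\le4K$, the hypothesis on $n$ forces $K\ge b^3$ when $C\ge120$. Hence $\lambda\le1$ and $\lambda K\ge\sqrt K\ge1$.

Choose a convex $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi(y)=y-\Delta/2$ on $[\Delta,\infty)$ and $\psi''\le2/\Delta$. For instance, let $\psi''$ be the triangular density on $[0,\Delta]$. Then $(y-\Delta/2)_+\le\psi(y)\le y_+$. Define
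\[
g_\pm(x)=\varphi(x)-D+2\Delta\pm a\big(x_1-\E_{\bar P}\,x_1\big),\qquad P^\pm\propto e^{-\lambda\psi(g_\pm)}P .
\]
The functions $\psi(g_\pm)$ are convex, so $P^\pm\in\cP$. Write $g$ for either of $g_\pm$. By Lemma~\ref{avg}(a) and (F1),
\begin{equation}\label{gmom}
\E_{\bar P}\,g=2\Delta,\qquad\E_{\bar P}|\nabla g|^2\le5K,\qquad\Var_{\bar P}\,g\le7K .
\end{equation}
We use the following observation twice. If a law $\mu$ is reweighted by a function with values in $(0,1]$ that equals $1$ on a set $E$, then it moves by at most $\mu(E^c)$ in total variation.

\emph{Step 1: the alternatives are close to $P$.} By the observation and (F1) for $\bar P$,
\[
\TV(P^\pm,P)\le P(g>0)\le\E_Pe^g\le\exp(-D+2\Delta+a^2)\le\frac1{200n},
\]
provided that the constant in the theorem is large enough.

\emph{Step 2: their tilts are far apart.} By \eqref{gmom}, outside a set of $\theta$ of $\Pi$-measure $4\eta$, both signs satisfy
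\[
\E_{P_\theta}|\nabla g|^2\le5K/\eta,\qquad\E_{P_\theta}\,g\ge2\Delta-\sqrt{7K/\eta}.
\]
Fix such a $\theta$, and let $\mu^\pm\propto e^{-\lambda g_\pm}P_\theta$. Lemma~\ref{second}, applied to $P_\theta$ and $g$, gives $\Var_\beta g\le30K/\eta$ for $\beta\in[-\lambda,0]$. Since $\frac d{d\beta}\E_\beta g=\Var_\beta g$,
\[
\E_{\mu^\pm}\,g_\pm\ge2\Delta-\sqrt{7K/\eta}-30\lambda K/\eta\ge\Delta+7\sqrt K/\eta .
\]
Chebyshev's inequality gives $\mu^\pm(g_\pm<\Delta)\le\eta$. The law $P^\pm_\theta$ is obtained from $\mu^\pm$ through the weight $\exp(-\lambda[\psi(g_\pm)-g_\pm+\Delta/2])$. By the observation, $\TV(P^\pm_\theta,\mu^\pm)\le\eta$.

Now $\mu^\pm$ are the tilts by $\mp be_1$ of the single law proportional to $e^{-\lambda\varphi}P_\theta$. Its potential has Hessian between $I$ and $2\kappa I$. By (F1) and (F3), the first coordinate has variance in $[1/2\kappa,1]$ under each of its tilts. So the means of the first coordinate under $\mu^+$ and $\mu^-$ differ by at least $b/\kappa=30$.

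After smoothing, both variances are at most $2$. Each smoothed law therefore puts mass at most $2/15^2<\eta$ on the far side of the midpoint of the two means. Write $\KS_1$ for the Kolmogorov--Smirnov distance between first coordinates. We have shown that
\begin{equation}\label{far}
\int\KS_1(P^+_\theta*\gamma_\sigma,\,P^-_\theta*\gamma_\sigma)\,\Pi(d\theta)\ge(1-4\eta)^2\ge1-8\eta .
\end{equation}

\emph{Step 3: the risk bound.} Let $\nu^\pm_\theta$ be the average of $\hat\nu_\theta$ when the data come from $P^\pm$. By Step 1, $\TV(\nu^+_\theta,\nu^-_\theta)\le n\TV(P^+,P^-)\le\eta$. By \eqref{far} and the triangle inequality,
\[
\sum_\pm\int\KS_1(\nu^\pm_\theta,\,P^\pm_\theta*\gamma_\sigma)\,\Pi(d\theta)\ge1-9\eta>\tfrac45 .
\]
This is the strongest form of the risk bound. The other forms follow from convexity and $\KS_1\le\TV$.

\emph{Step 4: the alternatives are no harder than $P$.} Let $Q$ be either of $P^\pm$. By \eqref{gmom}, $\E_{\bar P}\psi(g)\le3\Delta$. Reweighting each $P_\theta$ by $e^{-\lambda\psi(g)}$ lowers the mean of $\psi(g)$, so also $\E_{\bar Q}\psi(g)\le3\Delta$.

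By Jensen's inequality, $dQ_\theta/dP_\theta\le\exp(\lambda\E_{P_\theta}\psi(g))$. Convexity of relative entropy then gives $\KL(\bar Q\|\bar P)\le3\lambda\Delta$. By the Gibbs variational principle and Lemma~\ref{avg}(b),
\[
\E_{\bar Q}\,\varphi-D\le\lambda^{-1}\big(\KL(\bar Q\|\bar P)+4K\lambda^2\big)\le4\Delta .
\]
Finally, $d\bar P/dQ\le e^{\varphi+\lambda\psi(g)}$, and so
\[
D(Q)\le\KL(\bar Q\|\bar P)+\E_{\bar Q}\big[\varphi+\lambda\psi(g)\big]\le D+10\Delta .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:uns}}

\begin{proof}[Proof of Theorem~\ref{unsmoothed}]
Apply Theorem~\ref{upper} with $\sigma=1$ to half of the data. Write $\hat\Lambda=\Lambda_{\hat P}$, $\hat w=w_{\hat P}$ and $\hat\varphi=\log\hat w$. Condition on this half, and suppose that
\begin{equation}\label{good}
\int\big|e^{\Lambda_P-\hat\Lambda}-1\big|\,d\Pi\le\eps .
\end{equation}
This fails with probability at most $\eps$.

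Put $c=\E_P\hat w\in[1-\eps,1+\eps]$, and consider the joint law
\[
\tilde J(d\theta,dx)=c^{-1}e^{\theta\cdot x-\hat\Lambda(\theta)}\,\Pi(d\theta)P(dx).
\]
It has four useful properties.
\begin{enumerate}[label=(\roman*)]
\item The conditional law of $x$ given $\theta$ is exactly $P_\theta$.
\item Its $\theta$-marginal $\tilde\Pi$ satisfies $\TV(\tilde\Pi,\Pi)\le\eps$, by \eqref{good}.
\item The conditional law of $\theta$ given $x$ is $e^{\theta\cdot x-\hat\Lambda(\theta)}\Pi(d\theta)/\hat w(x)$, which is known.
\item Its $x$-marginal is $\mu=c^{-1}\hat wP$. By Lemma~\ref{avg}(a) for $\hat P$, the potential of $\mu$ has Hessian between $\frac34I$ and $\kappa I$.
\end{enumerate}

We first bound the tail of $\hat\varphi$ under $\mu$. In the coordinates $\xi$, the law $\tilde\Pi$ is $\frac34$-strongly log-concave and within $\frac1{20}$ of $N(0,I)$ in total variation. By Chebyshev's inequality in the direction of its mean, that mean has norm at most $C$. Since $\E_\mu\nabla\hat\varphi=\int\theta\,d\tilde\Pi$, (F1) gives $\E_\mu|\nabla\hat\varphi|^2\le C(K+1)$. Lemma~\ref{second}, applied to $P$ and $\hat\varphi$, now yields
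\[
\Var_\mu\hat\varphi\le C(K+1),\qquad\E_\mu e^{t(\hat\varphi-\E_\mu\hat\varphi)}\le e^{C(K+1)t^2}\quad(|t|\le1).
\]

By \eqref{good}, $\E_P|\hat w-w_P|\le\eps$. Together with Lemma~\ref{avg}(b), this gives
\[
\mu(\hat w>2w_P)+\mu\big(\log w_P>D(P)+4\sqrt K\big)\le\frac{2\eps+\frac18+\eps}c<\frac12 .
\]
So a median of $\hat\varphi$ is at most $D(P)+4\sqrt K+\log2$, and its mean is at most $D(P)+C\sqrt{K+1}$. As in Lemma~\ref{avg}(b),
\[
\mu\big(\hat\varphi>D(P)+C(\sqrt{K\ell}+\ell)\big)\le e^{-\ell}\le\eps/m .
\]
Let $n'$ be the number of unused samples, and put $\tau=\eps n'/(2m)$. The hypothesis on $n$ ensures that $\mu(\hat w>\tau)\le\eps/m$.

Keep each unused sample $X_i$ with probability $\min\{1,\hat w(X_i)/\tau\}$. The kept samples are independent, and their law is within $\eps/m$ of $\mu$. Each sample is kept with probability at least $c(1-\eps)/\tau\ge1/(2\tau)$. By Markov's inequality for the waiting time, we obtain $m$ of them with probability at least $1-\eps$. Give these to the assumed estimator, and return an arbitrary law if there are too few. By (iv), the result $\hat\mu$ satisfies $\E\,\TV(\hat\mu,\mu)\le3\eps$.

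Combine $\hat\mu$ with the kernel in (iii) to obtain a joint law $\hat J$. Then $\TV(\hat J,\tilde J)=\TV(\hat\mu,\mu)$. Let $\hat\nu_\theta$ be the conditional law of $x$ given $\theta$ under $\hat J$. By (i) and (ii),
\[
\int\TV(\hat\nu_\theta,P_\theta)\,d\Pi\le\int\TV(\hat\nu_\theta,P_\theta)\,d\tilde\Pi+\eps\le2\TV(\hat J,\tilde J)+\eps .
\]
The right side has conditional expectation at most $7\eps$. Adding the probability that \eqref{good} fails completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:minimax}}

\begin{proof}[Proof of Theorem~\ref{minimax}]
Here $s=r^2/d\to0$, and $L=O(\log d)$ for fixed $\sigma$ and $\eps$. By Lemma~\ref{avg}(d), $D(P)\le(1+o(1))K/4$ uniformly over $\cP$.

The upper bound in (a) is Theorem~\ref{upper} with $\eps=\frac18$. The upper bound in (b) is Theorem~\ref{unsmoothed} with $\eps=\frac1{32}$ and $\log m=O(\sqrt d\log d)$. In both cases we use that $\sqrt{K\ell}=o(K)$ when $K/\ell\to\infty$, and that $\sqrt{K\ell}=O(\ell)$ when $K=O(\ell)$.

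For the lower bounds, apply Theorem~\ref{lower} to $P=N(0,I)\in\cP_1$ and use \eqref{gauss}. This proves (a). For (b), we must also check that the laws $P^\pm$ of Appendix~\ref{app:lower} lie in $\cP_2$. Put $s'=s/(1+s)$. Then
\[
\varphi(x)=\tfrac12s'|x|^2-\tfrac d2\log(1+s),
\]
so $g=g_\pm$ is a quadratic with Hessian $s'I$. On the set $\{g\le\Delta\}$,
\[
|\nabla g|^2=2s'(g-\min g)\le2s'\Big(\frac{sd}2+D+\frac{a^2}{2s'}\Big)\le3K,
\]
where we used $D\le K/4$. Since $\psi''$ vanishes outside $[0,\Delta]$,
\[
0\preceq\nabla^2\big(\lambda\psi(g)\big)\preceq\Big(\frac\lambda4+\frac{6\lambda K}\Delta\Big)I\preceq I .
\]
Hence $P^\pm\in\cP_2$, which proves (b).

For (c), we have $\KL(P_\theta\|P)=|\theta|^2/2$, and $|\theta|/r\to1$ in $\Pi$-probability. Suppose that $\log n\le(1-c)r^2/2$ along a subsequence, for some fixed $c>0$. Then Proposition~\ref{weights} applies with any fixed $\eps$, on a set of $\theta$ whose $\Pi$-measure tends to one. So the risk tends to one along that subsequence.
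\end{proof}

\end{document}
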